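\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,tcolorbox}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{\tau}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lrm}{\mathrm{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\begin{center}
\textbf{\Large The optimal breakpoint spacing for identifying a piecewise affine signal from its nonlinear observation}\\[\baselineskip]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In single-molecule DNA replication experiments, a piecewise affine timing profile is sampled through a unimodal, hence non-injective, pulse. Lage, Pustelnik, Arbona, Audit and Gribonval proved that for concave--convex pulses the profile is identifiable if its breakpoints lie on the sampling grid and are at least $12$ samples apart. We determine the optimal spacing for every such pulse. It is $4$ if the pulse reaches its peak at least as steeply as it leaves it, and $6$ otherwise. The upper bounds come from a principle valid for all unimodal pulses: if $N$ samples identify an affine profile, then spacing $N$ identifies a piecewise affine one, and spacing $N+1$ does so for off-grid breakpoints. For concave--convex pulses we also show that an on-grid profile with spacing $7$ is the unique sparsest nonnegative vector consistent with its observation, and that $7$ is optimal. Finally, we prove Lipschitz stability down to the optimal spacing, with a constant independent of the length of the signal and of the number of breakpoints.
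\end{abstract}

\section{Introduction}

\paragraph{Context.}
The replication of a DNA molecule is described by its timing profile $\tau(x)$, the time at which position $x$ is copied. Forks travelling at locally constant speed make this profile piecewise affine. A pulse-labelling experiment records samples of $\psi(\tau(x))$, where $\psi(t)$ is the known concentration of a marker (BrdU) at time $t$. As $\psi$ rises and then falls, one sample is compatible with up to two times, and a read of $n$ samples with up to $2^n$ vectors. We ask how far apart the breakpoints must be for the piecewise affine structure to remove this ambiguity.

\paragraph{State-of-the-art.}
The model is due to Lage et al.\ \cite{Lage}, who assume that one branch of $\psi$ is concave and the other convex. They prove that $6$ samples identify a non-constant affine profile \cite[Lemma 2]{Lage}. Their main identifiability result \cite[Proposition 1]{Lage} is injectivity on nonnegative profiles without flat pieces whose breakpoints are on the grid, at distance at least $12$ from each other and from the borders. The spacing is required of both profiles being compared, and no error bound is given for noisy reads. The abstract of a later presentation \cite{LageTalk} also announces an algorithm that is provably exact on noiseless data. We know of no earlier improvement of the constant $12$, and of no lower bound for it.

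A related question is the recovery of a spline from unsigned samples, studied in \cite{Sun} and, with noise and in shift-invariant spaces, in \cite{CCSW}. There the knots are known and the nonlinearity is symmetric, so the signal is recovered up to sign. Piecewise linear interpolants with the fewest knots are studied in \cite{Debarre} for directly observed data.

\paragraph{Contribution and outline.}
For the pulses of \cite{Lage}, with peak at $t_*$, we obtain the following spacings.
\begin{center}\small
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{Lage} & every pulse & if $\psi'(t_*^-)\ge|\psi'(t_*^+)|$\\
\hline
Injectivity, breakpoints on the grid & $12$ & $\mathbf 6$ & $4$\\
Injectivity, arbitrary breakpoints & -- & $\mathbf 7$ & $5$\\
Unique sparsest preimage & -- & $\mathbf 7$ & $5$\\
Lipschitz stability, uniform in $n$ & -- & $\mathbf 6$ & $4$\\
\hline
\end{tabular}
\end{center}
None of the bold constants can be lowered. In the first row we find the exact threshold of each individual pulse. The results also cover smooth pulses such as $te^{-t}$, which the hypothesis of \cite{Lage} excludes.

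Two ingredients come from \cite{Lage}: the convexity count for affine profiles, and the partition of the read by the breakpoints of both profiles. There, one of any two adjacent cells is made long enough to be identified alone, which doubles the constant. Our main new observation is that two distinct profiles with the same read move in opposite directions, so that after separating they cannot meet again.

Section \ref{sec:model} sets up the model and Section \ref{sec:inj} treats injectivity. Section \ref{sec:opt} proves the sparsity and stability results. Section \ref{sec:num} derives two algorithms with guarantees.

\section{DNA-Inverse model}\label{sec:model}

\paragraph{Model.}
We place the samples at $1,\dots,n$. A \emph{profile} is a continuous piecewise affine function $f:[1,n]\to\R_+$ all of whose slopes are nonzero. Its \emph{breakpoints} are the points where the slope changes. Its \emph{knots} are the breakpoints together with $1$ and $n$, and its \emph{pieces} are the closed intervals between consecutive knots. Its \emph{read} is
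\[
\Psi(\x)=(\psi(\tau_1),\dots,\psi(\tau_n)),\qquad \tau_i=f(i).
\]
Let $\F_s$ be the set of profiles whose pieces all have length at least $s$. Let $\G_s\subset\F_s$ consist of those with integer knots. We identify $f\in\G_s$ with the vector $\x$. With $(\Lrm\x)_i=\tau_{i-1}-2\tau_i+\tau_{i+1}$ for $1<i<n$, the breakpoints of any vector $\x$ are the indices where $(\Lrm\x)_i\neq0$. The class considered in \cite[Proposition 1]{Lage} is $\{\x\in\G_{12}:\|\Lrm\x\|_0\le C\}$.

\paragraph{Nonlinear sparse coding problem.}
Given an observation $\z$, the estimation problem of \cite{Lage} is
\begin{equation}\label{P1}\tag{\textbf{P1}}
\min\big\{\|\z-\Psi(\x)\|_2^2\;:\;\x\in\R_+^n,\ \|\Lrm\x\|_0\le C\big\}.
\end{equation}

\paragraph{Assumptions on the pulse.}
In \cite{Lage} the pulse $\psi:\R_+\to\R_+$ has $\psi(0)=0$ and satisfies the following hypothesis, whose label we keep.
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
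\textbf{A.2}: For some $t_*>0$, the restrictions of $\psi$ to $[0,t_*]$ and to $[t_*,\infty)$ are injective. One is concave and the other convex, at least one of them strictly.
\end{tcolorbox}
\noindent Such a pulse is continuous except possibly at $0$ and $t_*$; jumps are treated in Remark \ref{rem:jump}. If it is continuous, then either it is injective, and identifiability on the grid is trivial, or it satisfies our standing assumption:
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{B.1}: $\psi:\R_+\to\R_+$ is continuous, $\psi(0)=0$, and $\psi$ is strictly increasing on $[0,t_*]$ and strictly decreasing on $[t_*,\infty)$.
\end{tcolorbox}
Two distinct times with the same image are called \emph{twins}. Twins lie strictly on opposite sides of $t_*$, and monotonicity of the two branches gives
\begin{equation}\label{eq:twin}
a,b\text{ twins},\quad a',b'\text{ twins},\quad a<a'\qquad\Longrightarrow\qquad b>b'.
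\end{equation}
Every $t>t_*$ has exactly one twin, which decreases continuously with $t$ and tends to $t_*$ as $t\downarrow t_*$. The distance between the two therefore increases continuously from $0$ to $\infty$. Hence for each $w>0$ there is a unique \emph{midpoint} $h(w)$ such that $h(w)-w$ and $h(w)+w$ are twins. The function $h$ is continuous, $h(0^+)=t_*$ and $h(w)>w$. Some of our results use one of two further assumptions.
\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{B.2}: $h$ is strictly convex.

\smallskip
\textbf{B.3}: On each compact interval $I\subset\R_+\setminus\{t_*\}$ there is $c_I>0$ such that $|\psi(t)-\psi(t')|\ge c_I|t-t'|$ for all $t,t'\in I$.
\end{tcolorbox}
\noindent For example, $\psi(t)=te^{-t}$ has $h(w)=w\coth w$. It satisfies B.1--B.3 but not A.2.

\section{Injectivity of $\Psi$}\label{sec:inj}

We first check that our assumptions cover the pulses of \cite{Lage}. We then treat affine profiles, piecewise affine profiles, and the necessity of the constraints.

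\begin{lemma}[Concave--convex pulses]\label{lem:A2}
Assume B.1 and A.2. Then B.2 and B.3 hold. Moreover, $h$ is increasing if and only if $\psi'(t_*^-)\ge|\psi'(t_*^+)|$.
\end{lemma}
\begin{proof}
The decreasing branch is bounded below, so it is not concave. It is therefore convex, and the increasing branch is concave. On either branch, the modulus of the slope of a chord is bounded below by that of any chord lying to its right. This gives B.3.

Let $w_1\ne w_2$ and $0<\theta<1$. Put $w=\theta w_1+(1-\theta)w_2$ and $m=\theta h(w_1)+(1-\theta)h(w_2)$. Then $m-w<t_*<m+w$ and
\[
\psi(m-w)\ \ge\ \theta\,\psi(h(w_1)+w_1)+(1-\theta)\,\psi(h(w_2)+w_2)\ \ge\ \psi(m+w),
\]
with at least one strict inequality. If $h(w)\ge m$, we would have $\psi(m-w)\le\psi(h(w)-w)=\psi(h(w)+w)\le\psi(m+w)$. So $h(w)<m$, which is B.2.

By B.2, $h$ is increasing if and only if $h\ge t_*$ everywhere. For $w>t_*$ the inequality $h(w)\ge t_*$ is automatic. For $w\le t_*$ it is equivalent, by B.1, to $D(w):=\psi(t_*+w)-\psi(t_*-w)\ge0$. Since $D$ is convex and $D(0)=0$, we have $D\ge0$ on $[0,t_*]$ if and only if $D'(0^+)=\psi'(t_*^+)+\psi'(t_*^-)\ge0$.
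\end{proof}

\subsection{Injectivity of $\Psi$ when $\x$ is affine}

\begin{definition}[Affine sampling number]
$N=N(\psi)$ is the least integer $N\ge2$ such that $\Psi$ is injective on the non-constant affine vectors of $\R_+^N$. If there is no such integer, $N=\infty$.
\end{definition}
Injectivity then holds for every length at least $N$. We always have $N\ge4$: for $d>0$ and $m=h(d)$, the vector $(m-d,m,m+d)$ and its reversal have the same read.

\begin{lemma}[Value of $N$]\label{lem:line}
Assume B.1 and B.2.
\begin{enumerate}
\item[(a)] Let $a,b$ be nonnegative affine vectors with the same read, with $a$ non-constant. Then each of the inequalities $a_i>b_i$ and $a_i<b_i$ holds for at most two indices.
\item[(b)] If $h$ is increasing, then $N=4$. Otherwise $h(d)=h(2d)$ for some $d>0$, and $N=6$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $w=(a-b)/2$ and $m=(a+b)/2$ are affine, and $m_i=h(|w_i|)$ whenever $w_i\neq0$. Suppose $a\ne b$. If $w$ were constant, then $m$ and $a$ would be constant too. So $w$ is strictly monotone, and $m_i=\alpha+\beta w_i$ for some $\alpha,\beta$. A line meets the graph of a strictly convex function at most twice, which proves (a). Since $w$ vanishes at most once, the vectors have length at most $5$. Thus $N\le6$.

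Let $h$ be increasing, hence strictly increasing, and suppose the length is $4$. By (a), up to exchanging $a$ and $b$, two entries of $w$ are positive. This forces $\beta>0$. If the other two are negative, they force $\beta<0$. Otherwise the entries of $w$ are $-d,0,d,2d$ for some $d>0$, and the entries $\pm d$ force $\beta=0$. Both cases are contradictory, so $N=4$.

If $h$ is not increasing, it has a minimum at some $w_0>0$, because it is strictly convex and tends to $\infty$. The difference $h(2d)-h(d)$ is negative at $d=w_0/2$ and positive at $d=w_0$, so it vanishes at some $d$. The vector $(h(d)+jd)_{|j|\le2}$ and its reversal then have the same read. Hence $N=6$.
\end{proof}

\subsection{Injectivity of $\Psi$ when $\x$ is piecewise affine}

The main theorem needs no convexity.

\begin{thm}[From affine to piecewise affine]\label{thm:inj}
Assume B.1 and $N<\infty$. Two profiles $f,g$ with the same read coincide on $[1,n]$ in each of the following cases:
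\[
\text{(a)}\quad f,g\in\G_N;\qquad\qquad\text{(b)}\quad f,g\in\F_{N+1}.
\]
\end{thm}
\begin{proof}
Let $s=N$ in case (a) and $s=N+1$ in case (b), and put $e=f-g$. The knots of $f$ and $g$ together cut $[1,n]$ into closed intervals, called \emph{cells}. Both functions are affine on each cell. A cell is \emph{active} if $e$ is not identically zero on it; $e$ then has at most one zero there. We must show that no cell is active.

\emph{Step 1: geometry of the cells.} By the definition of $N$, a cell containing at least $N$ integers is inactive. If an endpoint of a cell is a knot of both profiles, then the cell is a whole piece of one of them, so it is inactive. This applies to the first and the last cell. A cell whose endpoints are knots of the same profile is also a whole piece. Therefore:
\begin{itemize}
\item[(i)] An active cell has two neighbours. One of its endpoints is a knot of $f$ only, and the other is a knot of $g$ only.
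\end{itemize}
Among three consecutive cell endpoints, two are knots of the same profile. Therefore:
\begin{itemize}
\item[(ii)] The union of two adjacent cells has length at least $s$.
\end{itemize}
Call an active cell \emph{opposed} if the slopes of $f$ and $g$ on it have opposite signs, and \emph{aligned} otherwise. At an integer where $e\neq0$, the values of $f$ and $g$ are twins. So \eqref{eq:twin} gives:
\begin{itemize}
\item[(iii)] A cell containing two integers where $e\ne0$ is opposed. In particular, an active cell containing at least three integers is opposed.
\end{itemize}

\emph{Step 2: aligned cells.} Let $J$ be aligned. In case (a), $J$ has length $1$ by (iii). By (ii), both neighbours contain at least $N$ integers and are inactive. Then $e$ vanishes at both ends of $J$, a contradiction. So there are no aligned cells in case (a).

In case (b), the union of $J$ with either neighbour contains at least $N+1$ integers. If $J$ contained at most one integer, both neighbours would again be inactive. So by (iii), $J$ contains exactly two integers, and $e$ vanishes at one of them, say $j$. Suppose $j$ is an endpoint of $J$. The union of $J$ with its neighbour at the other end has an integer endpoint and length at least $N+1$, so it contains at least $N+2$ integers. That neighbour is then inactive, and $e$ vanishes at both ends of $J$, a contradiction. So $j$ is interior to $J$. Both neighbours are therefore active, and each contains at least $N-1\ge3$ integers. We have shown:
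\begin{itemize}
\item[(iv)] At the two ends of an aligned cell, $e$ takes nonzero values of opposite signs. Both neighbours of the cell are opposed.
\end{itemize}

\emph{Step 3: the profiles cannot meet again.} Call a cell \emph{diverging} if it is opposed and $ee'>0$ in its interior. Suppose that some cell is active. The leftmost active cell has $e=0$ at its left end. By (iv) it is opposed, and hence diverging.

Let $J$ be the rightmost diverging cell. Exchanging $f$ and $g$ if necessary, assume that $f$ increases and $g$ decreases on $J$. Then $e>0$ at the right end of $J$, so the next cell $J'$ is active. By (i), only one profile changes slope between $J$ and $J'$. If $J'$ were opposed, both directions would thus be unchanged, and $J'$ would be diverging.

So $J'$ is aligned, and the profile with a knot at its left end has reversed direction. By (iv), $e<0$ at the right end of $J'$, and the following cell $J''$ is opposed. By (i), the profile that has just reversed keeps its slope on $J''$. Hence the other profile reverses as well: on $J''$, $f$ decreases and $g$ increases. Thus $e<0$ and $e'<0$ on $J''$. So $J''$ is diverging, contrary to the choice of $J$.
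\end{proof}

Affine vectors of length $N-1$ show that spacing $N-2$ never suffices. So for every unimodal pulse, some spacing guarantees injectivity for all $n$ if and only if $N<\infty$, and the least such spacing on the grid is $N-1$ or $N$. Under B.2 it is $N$, as the next result shows.

\begin{prop}[Two origins with the same read]\label{prop:sharp}
Assume B.1 and B.2. For every $n\ge3N-1$, the map $\Psi$ is not injective on $\G_{N-1}$, even among profiles with two breakpoints.
\end{prop}
\begin{proof}
Write $N=2k+2$ with $k\in\{1,2\}$. By Lemma \ref{lem:line} there are $m$ and $d>0$ such that $m-jd$ and $m+jd$ are twins for $1\le j\le k$. Let $\lambda$ be the affine function with $\lambda(k)=m-kd$ and $\lambda(k+1)=m+(k+1)d$. Set
\begin{equation}\label{eq:mirror}
f(x)=\max\{m+dx,\ \lambda(|x|)\},\qquad g(x)=f(-x).
\end{equation}
The slopes of $f$ are $-(2k+1)d$, $d$ and $(2k+1)d$. Its breakpoints $-k$ and $k+1$ are $N-1$ apart, and its minimum is $m-kd>0$. At an integer $j$ with $1\le|j|\le k$, the values $f(j)=m+jd$ and $g(j)=m-jd$ are twins. At every other integer, $f(j)=g(j)$. Now restrict $f$ and $g$ to an interval of $n$ samples containing $[-k-N,k+N]$, which has $3N-1$ samples, and translate it to $[1,n]$.
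\end{proof}

Lemmas \ref{lem:A2} and \ref{lem:line}, Theorem \ref{thm:inj} and Proposition \ref{prop:sharp} give the optimal form of \cite[Proposition 1]{Lage}.

\begin{cor}[Exact spacing]\label{cor:exact}
Assume B.1 and A.2, and set
\[
s_*=\begin{cases}4&\text{if }\psi'(t_*^-)\ge|\psi'(t_*^+)|,\\ 6&\text{otherwise.}\end{cases}
\]
Then $N=s_*$. The map $\Psi$ is injective on $\G_{s_*}$ for every $n$, and is not injective on $\G_{s_*-1}$ for any $n\ge17$.
\end{cor}

For a numerical instance, let $\psi(t)=t$ on $[0,8]$ and $\psi(8+y)=8-15y/(3+2y)$ for $y\ge0$. Then $5,9$ are twins, and so are $3,11$. The vector
\[
(63,53,43,33,23,13,\ 3,5,7,9,11,\ 13,23,33,43,53,63)\in\G_5
\]
and its reversal have the same read.

\begin{remark}[Pulses with jumps]\label{rem:jump}
Injectivity on $\G_6$ holds for every $\psi\ge0$ with $\psi(0)=0$ that satisfies A.2, continuous or not. Indeed, $\psi$ is strictly monotone on $(0,t_*)$ and on $(t_*,\infty)$, and neither $0$ nor $t_*$ has a twin. Lemma \ref{lem:line}(a) still holds, because a convex and a concave function, one of them strictly so, agree at no more than two points. So $N\le6$. If the branches have opposite monotonicity, then \eqref{eq:twin} holds, and the proof of Theorem \ref{thm:inj}(a) applies with $6$ in place of $N$. Suppose they have the same monotonicity. For affine $a,b$ with the same read, two indices where $a-b$ has the same nonzero sign force slopes of equal sign, while two where it has opposite signs force slopes of opposite sign. Hence $N\le4$. An active cell then has length at most $2$, so by (ii) both its neighbours are inactive, which is impossible.
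\end{remark}

\subsection{The constraints and the DNA replication context}\label{sec:constraints}

One sample in \cite{Lage} represents $0.1$ kb. Corollary \ref{cor:exact} thus lowers the required distance between replication events from $1.2$ kb to $0.6$ or $0.4$ kb. Actual events need not fall on the grid. By Theorem \ref{thm:inj}(b), a distance of $0.7$ kb is then enough, and a noiseless read determines their exact positions. This constant is also optimal.

\begin{prop}[Optimality off the grid]\label{prop:off}
For every real $s<7$ there are a pulse satisfying B.1 and A.2, and two distinct profiles in $\F_s$ with the same read.
\end{prop}
\begin{proof}
For $0<c<1$ put $t_*=34+3/c$ and $m=t_*-c>33$. Define
\begin{equation}\label{eq:family}
\psi(t)=t\ \ (t\le t_*),\qquad \psi(t_*+y)=t_*-\phi(y),\qquad \phi(y)=\frac{(1+c)(2+c)\,y}{(1-c)(2-c)+2cy}\ \ (y\ge0).
\end{equation}
The function $\phi$ is increasing, strictly concave and bounded by $3/c$, so B.1 and A.2 hold. For $j=1,2$ we have $\phi(j-c)=j+c$, so $m-j$ and $m+j$ are twins. The twin of $m+3$ is $m-3+\gamma$, where $\gamma=3+c-\phi(3-c)$. Strict concavity gives $\gamma>0$, and $\gamma\to0$ as $c\to0$.

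Take $c$ small, and use \eqref{eq:mirror} with $d=1$, $\lambda(3)=m-3+\gamma$ and $\lambda(4)=m+4$. Then $f$ is positive, with breakpoints $-3+\gamma/(8-\gamma)$ and $4$. The values $f(j)$ and $f(-j)$ are twins for $j=1,2,3$ and are equal for $j\ge4$. The distance between the breakpoints tends to $7$ as $c\to0$. Restrict $f$ and $g$ to $[-11,11]$ and translate.
\end{proof}

Flat pieces must be excluded at every spacing, even for non-constant signals. If $t<t'$ are twins and $\ell(x)=t+(t'-t)x$, then $\max\{t,\ell\}$ and $\max\{t',\ell\}$ have one breakpoint each and the same read.

\section{DNA-inverse optimization}\label{sec:opt}

\subsection{Noiseless signal}

Problem \eqref{P1} has no spacing constraint, so injectivity on $\G_s$ does not show that its solution is unique. In the next theorem the competing vector may have flat pieces and adjacent breakpoints.

\begin{thm}[Unique sparsest preimage]\label{thm:sparse}
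Assume B.1 and B.2, and let $\x\in\G_{N+1}$. Every $\x'\in\R_+^n$ with $\x'\ne\x$ and $\Psi(\x')=\Psi(\x)$ satisfies
\[
\|\Lrm\x'\|_0>\|\Lrm\x\|_0.
\]
In particular, for $\z=\Psi(\x)$ and $C=\|\Lrm\x\|_0$, the only solution of \eqref{P1} is $\x$.
\end{thm}
\begin{proof}
Put $e=\x'-\x$. In the interior of a piece of $\x$, the breakpoints of $\x'$ are those of $e$. We use the following fact.
\begin{itemize}
\item[$(*)$] If $N$ or more consecutive indices lie in one piece of $\x$, and $e$ does not vanish at all of them, then $\x'$ has a breakpoint strictly between the first and the last.
\end{itemize}
Otherwise $\x'$ would be affine there. It would be non-constant, since $\psi$ takes each value at most twice. This contradicts the definition of $N$.

\emph{Step 1: leaving $\x$ at a knot.} Relabel the indices of a piece of $\x$ as $0,\dots,S$, where $S\ge N+1\ge5$. Suppose that $e_0=0$, $e_1\ne0$, and $1$ is not a breakpoint of $\x'$. We claim that $2$ and $3$ are breakpoints of $\x'$, and that $S-1$ is one too if $e_S=0\ne e_{S-1}$.

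We have $e_2=2e_1\neq0$. By \eqref{eq:twin}, $\tau_2'-\tau_1'$ and $\tau_2-\tau_1$ have opposite signs. Their difference is $e_1$, so $\tau_2-\tau_1$ has the sign of $-e_1$. This is also the sign of $\tau_1-t_*$, since $t_*$ lies between $\tau_1$ and $\tau_1'$. Thus $\tau_1,\dots,\tau_S$ lie on one side of $t_*$ and move away from it. By \eqref{eq:twin}, the nonzero terms among $e_1,\dots,e_S$ have a common sign and strictly increasing moduli.

Let $i\in\{2,3\}$, so that $e_{i-1}\ne0$, and suppose that $e_{i+1}=2e_i-e_{i-1}$. If $e_i=0$, then $e_{i+1}$ has the wrong sign. If $e_i\neq0$, then $e_{i-1},e_i,e_{i+1}$ are nonzero with the same sign, contrary to Lemma \ref{lem:line}(a). So $i$ is a breakpoint. Finally, if $e_S=0\ne e_{S-1}$ and $S-1$ is not a breakpoint, then $e_{S-2}=2e_{S-1}$. This contradicts the growth of the moduli, and the claim is proved. Its mirror image holds by reversing the indices.

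\emph{Step 2: counting in one piece.} Call a piece of $\x$ \emph{altered} if $e$ is not identically zero on it. A \emph{junction} is a breakpoint of $\x$ shared by an altered and an unaltered piece; $e$ vanishes there. We claim that if an altered piece has $q\in\{0,1,2\}$ junctions, then $\x'$ has at least $1+q$ breakpoints lying in its interior or at these junctions.

Call a junction \emph{soft} if $e$ also vanishes at the adjacent index of the altered piece, and \emph{hard} otherwise. At a soft junction $\Lrm e=0$, so it is a breakpoint of $\x'$. It therefore suffices to find $1+q'$ interior breakpoints, where $q'$ is the number of hard junctions. Label the piece $0,\dots,S$.
\begin{itemize}
\item If $q'=0$, apply $(*)$ to the whole piece.
\item If $q'=1$, assume by symmetry that $0$ is hard. If $1$ is not a breakpoint of $\x'$, Step 1 gives the breakpoints $2$ and $3$. If it is one, $(*)$ applied to $1,\dots,S$ gives a second.
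\item If $q'=2$ and one of $1$, $S-1$ is not a breakpoint of $\x'$, Step 1 or its mirror image gives three breakpoints, which are distinct because $S\ge5$. If both are breakpoints, $(*)$ applied to the $S-1\ge N$ indices $1,\dots,S-1$ gives a third.
\end{itemize}

\emph{Step 3: summation.} Group the altered pieces into maximal blocks of consecutive pieces. These blocks are disjoint closed intervals, and there is at least one. A block with $k$ pieces and $q$ junctions contains exactly $k-1+q$ breakpoints of $\x$. By Step 2 it contains at least $k+q$ breakpoints of $\x'$. Outside the blocks $\Lrm e=0$, so the two vectors have the same breakpoints there.
\end{proof}

Under B.1 and A.2, the theorem applies to every $\x\in\G_7$. It fails for $\G_6$. Take the pulse \eqref{eq:family} and the indices $-9,\dots,9$. Let $\tau_j=m+j$ for $|j|\le3$ and $\tau_j'=m-j$ for $|j|\le2$, and continue both vectors with slope $5$ on each side. They are positive, agree at $j=0$ and for $|j|\ge3$, and are twins at the other indices. Both have two breakpoints, and $\x\in\G_6$.

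The value of $C$ cannot be increased in general either. If $\tau_1$ has a twin, substituting it for $\tau_1$ preserves the read and adds only one breakpoint.

\subsection{Noisy signal}

For $T,\delta>0$ define
\[
\G_s(T,\delta)=\big\{\x\in\G_s:\ \|\x\|_\infty\le T,\ \ |\tau_{i+1}-\tau_i|\ge\delta/s\ \text{ for } 1\le i<n\big\}.
\]
Here $\delta$ is a lower bound on the time a fork needs to cover the minimal spacing. Neither $T$ nor $\delta$ changes when a given molecule is sampled more finely.

\begin{thm}[Uniform Lipschitz stability]\label{thm:stab}
Assume B.1, B.3 and $N<\infty$. There is $K=K(\psi,T,\delta)$ such that, for all $n$, all $s\ge N$ and all $p\in[1,\infty]$,
\[
\|\x-\x'\|_p\le K\,\|\Psi(\x)-\Psi(\x')\|_p\qquad\text{for all }\x,\x'\in\G_s(T,\delta).
\]
\end{thm}
\begin{proof}
Write $e=\x-\x'$ and $r=\Psi(\x)-\Psi(\x')$. Put $M=N+1$ and $\mu=\delta/(4M)$. Let $\mathcal H$ be the set of vectors in $\G_N$, of any length, with entries at most $T$ and all increments of modulus at least $\mu$. Steps 1 and 2 prove the inequality for pairs of equal length in $\mathcal H$.

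\emph{Step 1: uniqueness is local.} We claim that there is an integer $R\ge1$ such that, for all such pairs and all $i$,
\begin{equation}\label{eq:local}
\max_{|j-i|\le R}|r_j|\le1/R\quad\Longrightarrow\quad|e_i|<\mu/4.
\end{equation}
Otherwise choose a counterexample for each $R$, and translate its index $i$ to $0$. Along a subsequence, each end of the index interval is constant or tends to infinity, and both vectors converge pointwise. We obtain two piecewise affine functions on a possibly unbounded interval, with values in $[0,T]$ and slopes of modulus at least $\mu$. A breakpoint of a limit is eventually a breakpoint of the approximating vectors. So the knots of each limit, finite endpoints included, are integers at least $N$ apart. The two limits have the same read and differ at $0$.

Steps 1 and 2 of the proof of Theorem \ref{thm:inj}(a) apply to this pair, unbounded cells being inactive. So every active cell is opposed, and only one function changes slope between adjacent active cells. On a maximal run of active cells, the difference of the two functions is therefore strictly monotone, with slopes of modulus at least $2\mu$. As the difference is bounded by $T$, the run is finite. It is then flanked by inactive cells, so the difference vanishes at both its ends. This contradiction proves \eqref{eq:local}.

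\emph{Step 2: a linear bound.} By B.3, choose $c>0$ that is a valid constant on both $[0,t_*-\mu/4]$ and $[t_*+\mu/4,T]$, ignoring an empty interval. Fix $i$ and put $\rho_i=\max_{|j-i|\le R+2}|r_j|$. If $\rho_i>1/R$, then $|e_i|\le T\le TR\rho_i$.

Otherwise \eqref{eq:local} gives $|e_j|<\mu/4$ for $|j-i|\le2$. Call such an index $j$ \emph{far} if $|\tau_j-t_*|\ge\mu/2$. For a far index, $\tau_j$ and $\tau_j'$ lie in the same one of the two intervals above, so $|e_j|\le\rho_i/c$.

Suppose that $i$ is not far. There are three consecutive indices, including $i$, on which both vectors are affine. This is clear if $i\in\{1,n\}$. Otherwise each vector has at most one knot among $i-1,i,i+1$, so one of these indices is a knot of neither, and we take it as the centre. The two indices of the triple other than $i$ are far, because the slope of $\x$ has modulus at least $\mu$. Since $e$ is affine on the triple, $|e_i|\le3\rho_i/c$.

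In all cases $|e_i|\le\max\{TR,3/c\}\,\rho_i$. Hence, on $\mathcal H$,
\begin{equation}\label{eq:K1}
\|e\|_p\le K_1\|r\|_p,\qquad K_1=(2R+5)\max\{TR,3/c\}.
\end{equation}

\emph{Step 3: uniformity in $s$.} If $s\le4M$, then $\G_s(T,\delta)\subset\mathcal H$ and \eqref{eq:K1} applies. Let $s>4M$ and $p<\infty$. Call a cell \emph{long} if its length is at least $s/2$. For a long cell $J$, let $\nu_J$ be its number of samples and $E_J=\max_J|e|$. Put
\[
q=\lfloor\nu_J/M\rfloor\ \ge\ \nu_J/(2M)\ \ge\ s/(4M).
\]
The first $qM$ samples of $J$ split into $q$ arithmetic progressions, each with $M$ terms and step $q$. On such a progression $A$, both vectors are affine with increments of modulus at least $q\delta/s\ge\mu$. Their restrictions thus belong to $\mathcal H$, and \eqref{eq:K1} gives $\max_A|e|\le K_1\|r_A\|_p$. The ends of $A$ are $Nq\ge\nu_J/3$ apart, so the slope of $e$ on $J$ has modulus at most $6\max_A|e|/\nu_J$. Hence $E_J\le7K_1\|r_A\|_p$. Summing $p$-th powers over the $q$ progressions yields
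\[
\nu_JE_J^p\le2M(7K_1)^p\|r_J\|_p^p.
\]
We treat the other cells by interpolation, as in \cite{Lage}. A cell that is not long is neither the first nor the last. Both its neighbours are long, since two adjacent cells have total length at least $s$. It has fewer samples than either neighbour, and on it $|e|$ is at most the larger of their two values $E_J$. Since each index lies in at most two cells,
\[
\|e\|_p^p\le3\sum_{J\text{ long}}\nu_JE_J^p\le12M(7K_1)^p\|r\|_p^p.
\]
So $K=84MK_1$ works for every $p<\infty$, and for $p=\infty$ by passing to the limit.
\end{proof}

Under B.2 the condition $s\ge N$ cannot be weakened to $s\ge N-1$, by Proposition \ref{prop:sharp}.

\begin{cor}[Least squares]
Under the assumptions of Theorem \ref{thm:stab}, let $\z=\Psi(\bar\x)+\epsilon$ with $\bar\x\in\G_s(T,\delta)$ and $s\ge N$. Any minimizer $\hat\x$ of $\|\z-\Psi(\x)\|_2$ over a subset of $\G_s(T,\delta)$ containing $\bar\x$ satisfies $\|\hat\x-\bar\x\|_2\le2K\|\epsilon\|_2$.
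\end{cor}
\begin{proof}
We have $\|\z-\Psi(\hat\x)\|_2\le\|\epsilon\|_2$, so $\|\Psi(\hat\x)-\Psi(\bar\x)\|_2\le2\|\epsilon\|_2$.
\end{proof}

\section{Numerical approach}\label{sec:num}

Both algorithms below are standard dynamic programs, of the kinds introduced in \cite{Viterbi} and \cite{BR} respectively. Their guarantees come from Theorems \ref{thm:sparse} and \ref{thm:stab}.

\paragraph{Noiseless signal.}
Let $S_i=\{t\ge0:\psi(t)=z_i\}$, a set with at most two elements. Set $V_2=0$ on $S_1\times S_2$. For $2\le i<n$ and $(b,c)\in S_i\times S_{i+1}$, compute
\[
V_{i+1}(b,c)=\min_{a\in S_{i-1}}\big(V_i(a,b)+\mathbf 1\{a-2b+c\ne0\}\big).
\]
Backtracking from a minimizer of $V_n$ gives a nonnegative preimage of $\z$ with the fewest breakpoints. Under B.1 and B.2, Theorem \ref{thm:sparse} shows that this recovers every profile in $\G_{N+1}$. Given the sets $S_i$, it takes $O(n)$ exact arithmetic operations and needs no knowledge of $C$.

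\paragraph{Noisy signal.}
Fix $s\ge N$, an integer $0\le C<n$ and $0<\eta\le\delta/2$, and put $Q=1+T/\eta$. Let $\mathcal N$ be the set of vectors obtained by linear interpolation between integer nodes $1=i_0<\dots<i_{k+1}=n$, subject to four conditions: $k\le C$, the gaps are at least $s$, the node values lie in $\eta\mathbb Z\cap[0,T]$, and the slopes have modulus at least $\delta/(2s)$. Then $\mathcal N\subset\G_s(T,\delta/2)$ and $\#\mathcal N\le n^CQ^{C+2}$.

Let $\hat\x$ minimize $\|\z-\Psi(\x)\|_2^2$ over $\mathcal N$. This is a shortest path problem on triples (rank, position, value) of nodes. There are at most $n^2Q^2$ segments. Each is evaluated in $O(n)$ operations and occurs at no more than $n$ ranks. The total cost is therefore $O(n^3Q^2)$.

\begin{prop}[Gaussian noise]
Assume B.1, B.3 and $N<\infty$, and let $\psi$ be $\Lambda$-Lipschitz on $[0,T]$. Let $\bar\x\in\G_s(T,\delta)$ have at most $C$ breakpoints. If $\z=\Psi(\bar\x)+\epsilon$, where $\epsilon$ has independent centred Gaussian entries of variance $\sigma^2$, then
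\[
\mathbb E\,\frac{\|\hat\x-\bar\x\|_2^2}{n}\ \le\ K(\psi,T,\delta/2)^2\left(2\Lambda^2\eta^2+\frac{16\,\sigma^2(C+2)\log(nQ)}{n}\right).
\]
\end{prop}
\begin{proof}
We use the usual argument for least squares over a finite set. Round the knot values of $\bar\x$ down to multiples of $\eta$. Each slope changes by at most $\eta/s\le\delta/(2s)$, so we obtain $\x^\circ\in\mathcal N$ with $\|\x^\circ-\bar\x\|_\infty\le\eta$. Write $r(\x)=\Psi(\x)-\Psi(\bar\x)$. Let $Z$ be the maximum over $\mathcal N$ of $|\langle\epsilon,r(\x)\rangle|/\|r(\x)\|_2$, with $0/0=0$. By minimality,
\[
\|r(\hat\x)\|_2^2\le\|r(\x^\circ)\|_2^2-2\langle\epsilon,r(\x^\circ)\rangle+2Z\|r(\hat\x)\|_2.
\]
The last term is at most $2Z^2+\frac12\|r(\hat\x)\|_2^2$. Taking expectations gives $\mathbb E\|r(\hat\x)\|_2^2\le2n\Lambda^2\eta^2+4\,\mathbb EZ^2$. A standard Gaussian variable $\xi$ has $\mathbb E\exp(\xi^2/4)=\sqrt2$. Jensen's inequality therefore gives
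\[
\mathbb EZ^2\le4\sigma^2\log(\sqrt2\,\#\mathcal N)\le4\sigma^2(C+2)\log(nQ).
\]
Now apply Theorem \ref{thm:stab} in $\G_s(T,\delta/2)$.
\end{proof}

For fixed $\psi,T,\delta,\sigma$, the choice $\eta=\delta/(2\sqrt n)$ gives a mean squared error $O((C+1)\log n/n)$ in $O(n^4)$ operations.

\section{Conclusion}

For a concave--convex pulse, the least spacing that guarantees identifiability on the grid is $4$ or $6$, and the two slopes at the peak decide which. One more sample of spacing allows off-grid breakpoints. On the grid, it also makes the true profile the unique sparsest preimage of its read. On-grid identification is Lipschitz stable, uniformly in the length of the read and in the sampling rate. The constant $K$ comes from a compactness argument and is not explicit. We have not estimated it for measured pulses, nor tested the algorithms on experimental reads.

\end{document}
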